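\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Unbiased Extremum Seeking of Quadratic Maps under Unknown Bounded Time-Varying Delays: A One-Period Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Jbara, Fridman and Yang on discrete-time unbiased extremum seeking (ES). The theorem concerns static quadratic maps whose Hessian lies in a known range and whose output is measured with an unknown time-varying delay of known bound. It guarantees exponential convergence under explicit inequalities on the tuning parameters. We show that, once the decay of the dither is divided out, one dither period is a perturbed step of the trapezoidal rule for a stable linear system. This step preserves a ball, and the filter state stays in an interval because it is updated by convex combinations. A single induction then proves convergence, with no averaging transformation and no variation of constants formula. The original inequalities imply the conditions of this induction, so the theorem is recovered with its own constants. In the original example, our conditions admit a step size about seventy times larger.
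\end{abstract}

\section{Introduction}

Extremum seeking (ES) locates the optimum of an unknown map by correlating the measured output with a periodic dither. Its stability analysis by averaging goes back to \cite{KW} in continuous time and to \cite{CKAL} in discrete time. The unbiased ES of \cite{YDK} lets the dither decay exponentially, and converges to the optimum itself.

Explicit bounds on the ES parameters were obtained in \cite{ZF,YF} by the time-delay approach to averaging \cite{FZ}. Delays with a known constant part and a small uncertainty are treated in \cite{JFY25,LZS}. Jbara, Fridman and Yang \cite{JFY} showed that discrete-time unbiased ES with slow dithers tolerates an unknown time-varying delay with an arbitrarily large known bound.

The proof in \cite{JFY}, which is the only one known to us, uses the delay-free transformation of \cite{JKF}. It constructs and estimates four periodic auxiliary functions and combines them into a nonlinear change of variables. It then expands the increment of this change of variables, bounds a nine-term remainder, and applies the variation of constants formula twice.

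In this paper, we prove the main result \cite[Theorem 1]{JFY} without these constructions. We rely on two observations about the scaled errors.
\begin{itemize}
\item The filter is updated by convex combinations with a nonnegative input. One interval therefore bounds its state, its increments and the high-pass output.
\item The estimator equation, summed over one period, is a trapezoidal step with three error terms. The term that is cubic in the dither cancels and is never estimated.
\end{itemize}
Together they give a stability criterion (Proposition~\ref{prop}) by one induction. The theorem of \cite{JFY} (Theorem~\ref{thm}) follows by comparing constants, with no further analysis of the dynamics.

Several ingredients are known. The scaling is that of \cite{YDK}. Summation over a period is also the first step in \cite{FZ,ZF,YF}, where it leads to a transformed system with distributed delays. One period of ES is viewed as an approximate gradient step in \cite{ME,FBE}, and a one-period Lyapunov inequality for scalar ES appears in \cite{ROKJ}. The contractivity of the trapezoidal rule is standard, and Lemma~\ref{lem} is a discrete form of two classical estimates for Lipschitz functions.

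\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\top$ for transposition. Inequalities between symmetric matrices refer to their quadratic forms. The mean of a sequence over a window $j\le s<j+T$ is $\av{w}=\frac1T\sum_{s=j}^{j+T-1}w(s)$. The quantities $D_M$ and $\bar\lambda$ of \cite{JFY} are denoted by $d$ and $r$.

\section{Unbiased ES with unknown delay}

As in \cite{JFY}, the map and its measurements are
\begin{equation}\label{map}
Q(\theta)=Q^*+q(\theta-\theta^*),\qquad q(z)=\tfrac12z^\top Hz,\qquad
y(j)=Q(\theta(j-D(j))),\quad j\ge d.
\end{equation}
Here $\theta^*\in\mathbb R^n$, $Q^*\in\mathbb R$ and $H=H^\top$ are unknown, and $D(j)\in\{0,\dots,d\}$ is an arbitrary sequence.

\begin{assumption}\label{A1}
$H_mI\le H\le H_MI$ with known $H_m,H_M>0$.
\end{assumption}

\begin{assumption}\label{A2}
The initial guesses $\theta(0)$ and $Q_0$ satisfy $|\theta(0)-\theta^*|\le\sigma_0$ and $|Q_0-Q^*|\le\Delta_Q$ with known $\sigma_0,\Delta_Q>0$.
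\end{assumption}

\subsection{Unbiased ES algorithm}

Given an integer period $T$ and amplitudes $a_i\ne0$, the dithers $S(j),M(j)\in\mathbb R^n$ have the components
\[
S_i(j)=a_i\sin(\omega_ij),\qquad M_i(j)=\frac2{a_i}\sin(\omega_ij),\qquad \omega_i=\frac{2\pi i}T.
\]
The parameters $\eps,k,\lambda,\omega_h$ are positive, with
\begin{equation}\label{gains}
\kappa:=kH_m-\lambda>0,\qquad \omega_h>2\lambda.
\end{equation}
Put $r=1-\eps\lambda$. The algorithm of \cite{JFY} starts from $\theta(j)=\hat\theta(j)=\theta(0)$ for $0\le j\le d$ and $\eta(d)=Q_0$, and continues by
\begin{equation}\label{alg}
\begin{aligned}
\hat\theta(j+1)&=\hat\theta(j)-\eps kr^{-j}M(j)[y(j)-\eta(j)],&&j\ge d,\\
\eta(j+1)&=\eta(j)+\eps\omega_h[y(j)-\eta(j)],&&j\ge d,\\
\theta(j)&=\hat\theta(j)+r^jS(j),&&j>d.
\end{aligned}
\end{equation}
In \cite{JFY} the factor $r^j$ is $\alpha_0r^j$ with $\alpha_0>0$. Both the algorithm and the conditions of \cite{JFY} depend on $\alpha_0$ and $a_i$ only through the products $\alpha_0a_i$, so taking $\alpha_0=1$ loses nothing. The period chosen in \cite{JFY} is
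\begin{equation}\label{period}
T=\max\{nd\lfloor1/\sqrt\eps\rfloor,\ 2n+1\}.
\end{equation}
The estimation errors are $\tilde\theta=\hat\theta-\theta^*$ and $\tilde\eta=\eta-Q^*$.

\subsection{One-period step and main results}

Let $\eps\omega_h\le1$, so that $\frac12<r<1$. Following \cite{YDK}, we scale the signals:
\[
u(j)=r^{-j}\tilde\theta(j),\qquad v(j)=r^{-2j}\tilde\eta(j),\qquad Y(j)=r^{-2j}[y(j)-Q^*].
\]
The goal is then to show that $u$ and $v$ are bounded. Put
\[
h=\eps/r,\qquad \tau=hT,\qquad \gamma=\omega_h-2\lambda+\eps\lambda^2,\qquad
\beta=\frac{\eps\gamma}{r^2}=1-\frac{1-\eps\omega_h}{r^2},
\]
and note that $0<\gamma<\omega_h$ and $0<\beta\le\eps\omega_h\le1$. For $j\ge d$, equations \eqref{alg} become
\begin{align}
u(j+1)-u(j)&=h\big(\lambda u(j)-kM(j)[Y(j)-v(j)]\big),\label{u}\\
v(j+1)&=(1-\beta)v(j)+\beta\,\frac{\omega_h}{\gamma}Y(j),\label{v}\\
Y(j)&=r^{-2D(j)}\,q\big(u(j-D(j))+S^\circ(j-D(j))\big),\label{Y}
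\end{align}
where $S^\circ(s)=S(s)$ for $s>d$ and $S^\circ(s)=0$ otherwise. For $0\le j<d$, equation \eqref{u} holds without the term containing $M$.

Denote the effect of the delay by $\delta=Y-q(u+S)$, so that
\[
Y=q(u)+S^\top Hu+q(S)+\delta.
\]
The sequence $Mq(S)$ is odd and $T$-periodic, hence $\av{Mq(S)}=0$. Put $K=kH-\lambda I$ and $m=\frac12[u(j)+u(j+T)]$. Summing \eqref{u} over the window that starts at $j\ge d$, we obtain
\begin{equation}\label{step}
\Big(I+\frac\tau2K\Big)u(j+T)=\Big(I-\frac\tau2K\Big)u(j)-\tau(e_1+e_2+e_3),
\end{equation}
where
\[
e_1=K(\av u-m)+k\av{(MS^\top-I)Hu},\qquad
e_2=k\av{M(q(u)-v)},\qquad
e_3=k\av{M\delta}.
\]
Without the errors $e_i$, this is the trapezoidal rule with step $\tau$ for $\dot u=-Ku$. The next lemma controls $e_1$ and $e_2$. It is proved in the Appendix, as are Proposition~\ref{prop} and Theorem~\ref{thm}.

\begin{lem}\label{lem}
Let $T\ge6$ and $|w(s+1)-w(s)|\le g$ for $j\le s<j+T$. For every integer $1\le l\le T/6$ and every real $\varphi$,
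\begin{align}
\big|\av w-\tfrac12[w(j)+w(j+T)]\big|&\le0.26\,Tg,\label{trap}\\
\big|\av{w(s)\cos(2\pi ls/T+\varphi)}\big|&\le\frac{Tg}{6l}.\label{four}
\end{align}
For \eqref{four}, the bound on the last increment is not needed.
\end{lem}

The amplitudes enter the results through the constants
\begin{gather*}
A=\Big(\sum_{i=1}^na_i^2\Big)^{1/2},\qquad B=\Big(\sum_{i=1}^na_i^{-2}\Big)^{1/2},\qquad
B_1=\sum_{i=1}^n\frac1{i|a_i|},\qquad \chi=\sum_{i=1}^n\frac1i,\\
\Gamma=\chi+\sum_{i\ne l}\Big|\frac{a_l}{a_i}\Big|\Big(\frac1{|i-l|}+\frac1{i+l}\Big),\qquad
C=0.26+\frac{\Gamma-\chi/2}6.
\end{gather*}
Note that $AB\ge1$ and $nB_1\ge B$.

\begin{proposition}\label{prop}
Let Assumptions \ref{A1}, \ref{A2} and \eqref{gains} hold. Let $\eps\omega_h\le1$, and let $T\ge12\max\{n,d\}$ be any integer. Given $U,W>0$, put
\[
\bar Y=\tfrac12H_M(U+A)^2r^{-2d},\qquad V=\lambda U+2kBW,\qquad
\bar\delta=d\big[2\eps\lambda\bar Y+H_M(U+A)(hV+A\omega_n)\big],
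\]
\[
E_1=C\tau kH_MV,\qquad E_2=\tfrac13\tau kB_1(H_MUV+\omega_hW),\qquad E_3=1.6\,kB\bar\delta.
\]
Suppose that
\begin{subequations}\label{P}
\begin{align}
\Delta_Qr^{-2d}+\omega_h\bar Y/\gamma&<W,\label{Pa}\\
\sigma_0r^{-d}+\tau(\lambda U+\sqrt2\,kBW)&<U,\label{Pb}\\
E_1+E_2+E_3&<\kappa U.\label{Pc}
\end{align}
\end{subequations}
Then $|\tilde\theta(j)|<Ur^j$ and $|\tilde\eta(j)|<Wr^{2j}$ for all $j\ge d$.
\end{proposition}

Condition \eqref{Pa} confines the filter, \eqref{Pb} covers the first period, and \eqref{Pc} makes the step \eqref{step} preserve the ball $|u|<U$. We can now state the theorem of \cite{JFY}.

\begin{theorem}\label{thm}
Let Assumptions \ref{A1}, \ref{A2} and \eqref{gains} hold, let $d\ge1$, and let $T$ be given by \eqref{period}. For $\sigma>\sigma_0$ and $\eps^*\in(0,1)$, put $\mu=\sqrt{\eps^*}$, $r_*=|1-\eps^*\lambda|$, $R=\sigma+A$ and
\begin{equation}\label{const}
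\begin{gathered}
\bar\rho_1=0.19245\,ndkH_M\Gamma,\qquad \bar\rho_2=0.3849\,ndkB_1,\\
\sigma_y=\tfrac12H_MR^2r_*^{-2d},\qquad
\sigma_\eta=\Delta_Q|1-\eps^*\omega_h|^{-d}+\frac{\eps^*\omega_h\sigma_y}{r_*^2-|1-\eps^*\omega_h|},\\
\Delta=kB(H_MR^2+2\sigma_\eta),\qquad
\Delta_{out}=4kBH_MR\Big[d\mu kB(\sigma_y+\sigma_\eta)+\frac{\pi A}{1-\mu}\Big].
\end{gathered}
\end{equation}
Let $\Delta_G$ and $\Delta_Y$ be the constants of \cite[(34)]{JFY} or, more generally, any numbers with
\begin{equation}\label{GY}
\begin{aligned}
\Delta_G&\ge\bar\rho_1\sigma+\bar\rho_2\sigma_\eta,\\
\Delta_Y&\ge kH_M\Delta_G+\bar\rho_1\Delta+\bar\rho_2\big[H_M\sigma\Delta+\omega_h(\sigma_y+\sigma_\eta)\big]+\Delta_{out}.
\end{aligned}
\end{equation}
Suppose that
\begin{subequations}\label{J}
\begin{gather}
nd\lfloor1/\mu\rfloor\ge2n+1,\label{Ja}\\
\eps^*\max\{\lambda+kH_m,\ \omega_h+2\lambda-\eps^*\lambda^2\}<2,\label{Jb}\\
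\frac{\sigma_0+\mu\Delta_Gr_*^d}{|1-\eps^*kH_m|^{d}}+\mu\Delta_G+\frac{\mu^3\Delta_Y}{r_*-|1-\eps^*kH_m|}<\sigma.\label{Jc}
\end{gather}
\end{subequations}
Then, for every $\eps\in(0,\eps^*]$ and every delay sequence bounded by $d$,
\begin{equation}\label{concl}
|\tilde\theta(j)|<\sigma|1-\eps\lambda|^j,\qquad |\tilde\eta(j)|<\sigma_\eta|1-\eps\lambda|^{2j},\qquad j\ge d.
\end{equation}
In particular, $|\theta(j)-\theta^*|<R|1-\eps\lambda|^j\to0$. Moreover, let $\Delta_G,\Delta_Y$ be those of \cite{JFY}, or be given by equality in \eqref{GY}. Then, for any $d\ge1$, any $\sigma>\sigma_0$ and any gains satisfying \eqref{gains}, conditions \eqref{J} hold for all small enough $\eps^*$.
\end{theorem}

\begin{remark}
Conditions \eqref{J} are \cite[(33)]{JFY}, and $\bar\rho_1,\bar\rho_2,\sigma_y,\sigma_\eta,\Delta$ are the constants of that paper. The amplitudes in its norm bounds (32) are read in absolute value. To see that its $\Delta_G,\Delta_Y$ satisfy \eqref{GY}, discard nonnegative terms in \cite[(34)]{JFY} and use $2\bar\rho_4=\bar\rho_2$ and $0<r_*<1$, which follows from \eqref{gains} and \eqref{Jb}. The restrictions $d\ge1$ and $\eps^*<1$ are implicit in \cite{JFY}: condition \eqref{Ja} fails for $d=0$ and for $\eps^*>1$, and the constants are undefined for $\eps^*=1$. Proposition~\ref{prop} also applies when $d=0$.
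\end{remark}

\begin{remark}
The proof covers two points that are not discussed in \cite{JFY}. First, a measurement at a time $j\le2d$ may come from an input that carries no dither. Second, $\sigma_\eta$ is evaluated at $\eps^*$, whereas the filter gain $\omega_h/\gamma$ increases as $\eps$ decreases. To compensate for this, we apply Proposition~\ref{prop} with $U$ slightly smaller than $\sigma$.
\end{remark}

Proposition~\ref{prop} also gives a qualitative result in which the period is not tied to $\eps$ by \eqref{period}.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1}, \ref{A2} and \eqref{gains} hold, and let $U>\sigma_0$. There exist $c,W>0$, independent of $d$, such that $|\tilde\theta(j)|<Ur^j$ and $|\tilde\eta(j)|<Wr^{2j}$ for $j\ge d$ whenever $T\ge12n$, $\eps T\le c$ and $d/T\le c$.
\end{corollary}

{\bf Proof:} Fix $W>\Delta_Q+\frac{\omega_hH_M(U+A)^2}{2(\omega_h-2\lambda)}$. As $c\to0$, we have $\eps\to0$, $r^{-d}\to1$, $\tau\to0$ and $E_1+E_2+E_3=O(\eps T+d/T)$, uniformly in $d$. Hence Proposition~\ref{prop} applies for small $c$. $\hfill\Box$

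For fixed gains, a period proportional to $d$ thus allows $\eps$ of order $1/d$. By comparison, \eqref{Jc} requires $\mu\bar\rho_1<1$, that is, $\eps^*=O(1/d^2)$.

\section{Example}

Take the data of \cite[Section IV]{JFY}, with $\alpha_0=1$:
\[
n=3,\quad a_i=0.1,\quad k=\lambda=0.005,\quad \omega_h=0.015,\quad H_m=9.5,\quad H_M=111,\quad \sigma_0=\Delta_Q=1.
\]
Choose $U=1.01$ and $W=235$, so that $\kappa U=0.042925$. For all entries in the last two columns of Table~\ref{tab}, we have $r^{-2d}<1+10^{-9}$, $\bar Y<77.7$, $\lambda U+\sqrt2kBW<29$ and
\[
E_1+E_2+E_3<174\,\eps T+60\,d/T+750\,\eps d.
\]
The product $\eps T$ equals $2.4\cdot10^{-4}$ in the third column and $1.2\cdot10^{-4}$ in the fourth. Conditions \eqref{P} follow by substitution.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$d$ & $\eps^*$ reported in \cite[Table I]{JFY} & Proposition~\ref{prop}, $T$ from \eqref{period} & Proposition~\ref{prop}, $T=3000d$\\
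\hline
5 & $3.6\cdot10^{-12}$ & $2.56\cdot10^{-10}$ & $8\cdot10^{-9}$\\
\hline
50 & $3\cdot10^{-14}$ & $2.56\cdot10^{-12}$ & $8\cdot10^{-10}$\\
\hline
\end{tabular}
\medskip
\caption{Values of $\eps$ with guaranteed exponential convergence.}\label{tab}
\end{table}

These values are not optimized, and they remain far below those found by simulation in \cite{JFY}.

\section{Conclusion}

For quadratic maps and bounded delays, the convergence theorem of \cite{JFY} follows from the invariance of an interval under the scaled filter and of a ball under one trapezoidal step. The argument recovers the original explicit conditions, and it lets the dither period be chosen separately from the step size. Whether it extends to non-quadratic maps or to dynamic plants is left for future work.

\section{Appendix}

{\bf Proof of Lemma \ref{lem}:}
Summation by parts gives
\[
\av w-\tfrac12[w(j)+w(j+T)]=\sum_{s=1}^T\Big(\frac12-\frac sT\Big)[w(j+s)-w(j+s-1)].
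\]
Since $\sum_{s=1}^T|\frac12-\frac sT|\le\frac{T^2+1}{4T}\le0.26\,T$, this proves \eqref{trap}.

For \eqref{four}, let $\nu=2\pi l/T$ and $x(s)=\sin(\nu(s-\frac12)+\varphi)$. This sequence is $T$-periodic with zero mean, and $x(s+1)-x(s)=2\sin(\nu/2)\cos(\nu s+\varphi)$. Hence
\[
2T\sin(\nu/2)\,\av{w(s)\cos(\nu s+\varphi)}=-\sum_{s=j+1}^{j+T-1}[x(s)-x(j)]\,[w(s)-w(s-1)].
\]
As $|x|\le1$, we have $|x(s)-x(j)|\le1-x(s)x(j)$, and the latter expression sums to $T$ over a period. The right-hand side therefore has norm at most $Tg$. Finally, $\sin(\pi l/T)\ge3l/T$ for $l/T\le1/6$, by concavity. $\hfill\Box$

\medskip
{\bf Proof of Proposition \ref{prop}:}
We show by induction that $|u(J)|<U$ for all $J\ge0$. The bound on $v$ is obtained along the way. For $J\le d$ we have $|u(J)|\le\sigma_0r^{-d}<U$. Let $J>d$, and assume that $|u(s)|<U$ for all $s<J$.

\emph{The filter.} By \eqref{Y}, $0\le Y(s)\le\bar Y$ for $d\le s<J$. Let $\mathcal I$ be the smallest interval containing $v(d)$ and $[0,\omega_h\bar Y/\gamma]$. Its length is less than $W$ by \eqref{Pa}. It contains $0$, $Y(s)$ and $\omega_hY(s)/\gamma$. It also contains $v(s)$, because \eqref{v} is a convex combination. Thus
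\begin{equation}\label{vb}
|v(s)|<W,\qquad |Y(s)-v(s)|<W,\qquad |v(s+1)-v(s)|\le\beta W\le h\omega_hW,\qquad d\le s<J.
\end{equation}
By \eqref{u} and $|M|\le2B$, it follows that
\begin{equation}\label{ub}
|u(s+1)-u(s)|\le h(\lambda U+kW|M(s)|)\le hV,\qquad 0\le s<J.
\end{equation}

\emph{The first period.} On every window, $\av{|M|}\le\av{|M|^2}^{1/2}=\sqrt2B$. If $J\le d+T$, summing \eqref{ub} from $s=d$ and using \eqref{Pb} gives
\[
|u(J)|\le\sigma_0r^{-d}+\tau(\lambda U+\sqrt2kBW)<U.
\]

\emph{Later periods.} If $J>d+T$, we use \eqref{step} with $j=J-T>d$. We claim that $|e_i|\le E_i$ for $i=1,2,3$.

1) By \eqref{trap}, $|K(\av u-m)|\le0.26\,\tau kH_MV$. The $(i,l)$ entry of $M(s)S^\top(s)$ is
\[
\frac{a_l}{a_i}\big[\cos((\omega_i-\omega_l)s)-\cos((\omega_i+\omega_l)s)\big],
\]
and subtracting $I$ removes exactly the terms of frequency zero. The coordinates of $Hu$ have increments at most $hH_MV$, and $i+l\le T/6$. Applying \eqref{four} to each remaining term and adding gives $|\av{(MS^\top-I)Hu}|\le\frac16(\Gamma-\chi/2)\tau H_MV$. Hence $|e_1|\le E_1$.

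2) By \eqref{vb} and \eqref{ub}, the increments of $q(u)-v$ between the times $j$ and $J-1$ are at most $h(H_MUV+\omega_hW)$. Applying \eqref{four} to each coordinate of $e_2$ and adding gives $|e_2|\le E_2$.

3) Let $s$ lie in the window and put $s'=s-D(s)$. Dropping the factor $r^{-2D(s)}$ in \eqref{Y} changes $Y(s)$ by at most $(1-r^{2d})\bar Y\le2d\eps\lambda\bar Y$. On the ball of radius $U+A$, the function $q$ has Lipschitz constant $H_M(U+A)$. With \eqref{ub}, this gives
\[
|\delta(s)|\le2d\eps\lambda\bar Y+H_M(U+A)\big(dhV+|S(s)-S^\circ(s')|\big).
\]
If $s'>d$, the last norm is at most $dA\omega_n$, so $|\delta(s)|\le\bar\delta$. Otherwise $d<s\le2d$ and that norm is $|S(s)-S(0)|\le2dA\omega_n$, so $|\delta(s)|\le2\bar\delta$. The second case occurs for at most $d\le T/12$ values of $s$. Therefore
\[
|e_3|\le k\bar\delta\big(\av{|M|}+2Bd/T\big)\le\big(\sqrt2+\tfrac16\big)kB\bar\delta\le E_3.
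\]

This proves the claim. By \eqref{Pa}, $BW\ge B\bar Y\ge2H_MU$, so \eqref{Pb} gives $\tau kH_M<1$. The eigenvalues of the symmetric matrix $\tau K$ thus lie in $[\tau\kappa,1]$. From \eqref{step} and \eqref{Pc},
\[
\Big(1+\frac{\tau\kappa}2\Big)|u(J)|<\Big(1-\frac{\tau\kappa}2\Big)U+\tau\kappa U=\Big(1+\frac{\tau\kappa}2\Big)U.
\]
The induction is complete, and \eqref{vb} holds for all $s\ge d$. $\hfill\Box$

\medskip
{\bf Proof of Theorem \ref{thm}:}
We verify the hypotheses of Proposition~\ref{prop}. Let $\gamma_*$ be the value of $\gamma$ at $\eps^*$.

\emph{Consequences of \eqref{J}.} By \eqref{gains} and \eqref{Jb}, $r_*=1-\eps^*\lambda\in(0,1)$ and
\begin{equation}\label{den}
0<r_*-|1-\eps^*kH_m|\le\eps^*\kappa,\qquad 0<r_*^2-|1-\eps^*\omega_h|\le\eps^*\gamma_*.
\end{equation}
Hence \eqref{const} and \eqref{Jc} give
\begin{gather}
\sigma_\eta>\Delta_Qr_*^{-2d}+\omega_h\sigma_y/\gamma_*>\sigma_y,\label{eta}\\
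\sigma_0r_*^{-d}+2\mu\Delta_G+\mu\Delta_Y/\kappa<\sigma.\label{main}
\end{gather}
In particular, $\mu\Delta_Y<kH_M\sigma$. On the other hand, $BR^2\ge4\sigma$ and so $B\sigma_y\ge2H_M\sigma$. Two of the terms in \eqref{GY} therefore satisfy
\[
\Delta_{out}\ge\frac{4\pi}{1-\mu}\,kH_M\sigma,\qquad
\bar\rho_2\omega_h(\sigma_y+\sigma_\eta)\ge4\cdot0.3849\,\omega_h\,kH_M\sigma.
\]
It follows that $\mu<1/13$ and $\mu\omega_h<0.65$, whence $\eps^*\omega_h<0.05$ and $r_*>0.975$.

Fix $\eps\in(0,\eps^*]$. Then $\eps\omega_h<1$ and $T=nd\lfloor1/\sqrt\eps\rfloor\ge13nd$, as Proposition~\ref{prop} requires. Put
\[
\tau_*=nd\mu/0.975,\qquad F=kB\sigma_\eta,\qquad V_*=\lambda\sigma+2F.
\]
We have $\tau\le\tau_*$ and $\eps^*\le\tau_*/13$. Since $0.19245\cdot0.975>\frac3{16}$, formulas \eqref{const} and \eqref{GY} yield
\begin{equation}\label{low}
\mu\bar\rho_1\ge\tfrac3{16}\tau_*kH_M\Gamma,\qquad
\mu\bar\rho_2\ge\tfrac38\tau_*kB_1,\qquad
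\mu\Delta_G\ge\tfrac3{16}\tau_*V_*/n,\qquad
\Delta\ge V_*+3\lambda\sigma.
\end{equation}
Each pair of adjacent indices contributes at least $2$ to $\Gamma$, so $\Gamma\ge2n-1$. Together with $\chi\ge2-1/n$, this gives
\begin{equation}\label{Gam}
\Gamma+3/n\ge4,\qquad 48C\le8\Gamma+4.48+4/n\le9(\Gamma+1/n).
\end{equation}
We now check \eqref{P} for
\[
U=\sigma-\eps^*F,\qquad W=\sigma_\eta.
\]

\emph{Condition \eqref{Pb}.} By \eqref{main}, \eqref{GY}, $\kappa<kH_M$, \eqref{low} and \eqref{Gam},
\[
\sigma-\sigma_0r^{-d}>3\mu\Delta_G+\frac{\mu\bar\rho_1\Delta}{kH_M}
\ge\tfrac3{16}\tau_*(4V_*+3\lambda\sigma)
\ge\tau_*\big(\lambda\sigma+\tfrac32F\big)
\ge\tau(\lambda\sigma+\sqrt2F)+\eps^*F,
\]
where the last step uses $\sqrt2+\frac1{13}<\frac32$. This proves $U>0$ and \eqref{Pb}. Consequently, $\bar Y\le\sigma_y$ and $V\le V_*$.

\emph{Condition \eqref{Pa}.} By \eqref{eta}, \eqref{gains} and $BR\ge1$, we have $F/R\ge kH_M\omega_h/(2\gamma_*)\ge\lambda^2/\gamma_*$. Hence
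\[
\frac{\bar Y}{\sigma_y}\le\Big(1-\frac{\eps^*F}R\Big)^2\le1-\frac{\eps^*F}R\le1-\frac{\eps^*\lambda^2}{\gamma_*}\le\frac\gamma{\gamma_*},
\]
and \eqref{Pa} follows from \eqref{eta}.

\emph{Condition \eqref{Pc}.} By \eqref{Gam} and \eqref{low},
\[
E_1\le\tfrac3{16}(\Gamma+1/n)\tau_*kH_MV_*\le\mu(\bar\rho_1\Delta+kH_M\Delta_G),\qquad
E_2\le\mu\bar\rho_2(H_M\sigma\Delta+\omega_h\sigma_\eta).
\]
For $E_3$ we use $\lambda\le kH_MBR$, $V_*\le kB(\sigma_y/2+2\sigma_\eta)$, $d\omega_n\le2\pi\mu/(1-\mu)$ and $\sigma_y\le\sigma_\eta$:
\[
\bar\delta\le\mu H_MR\Big[d\mu kB\Big(2\sigma_y+\frac{\sigma_y/2+2\sigma_\eta}{0.975}\Big)+\frac{2\pi A}{1-\mu}\Big]
\le2.5\,\mu H_MR\Big[d\mu kB(\sigma_y+\sigma_\eta)+\frac{\pi A}{1-\mu}\Big].
\]
Thus $E_3\le\mu\Delta_{out}$. Adding the three bounds and using \eqref{GY} and \eqref{main}, we get
\[
E_1+E_2+E_3\le\mu\Delta_Y<\kappa(\sigma-2\mu\Delta_G)\le\kappa U,
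\]
because $2\Delta_G\ge2\bar\rho_2\sigma_\eta\ge0.76F\ge\mu F$. Proposition~\ref{prop} now gives \eqref{concl}. The bound on $\theta(j)-\theta^*$ follows from $|S(j)|\le A$.

\emph{Feasibility.} For small $\eps^*$, conditions \eqref{Ja} and \eqref{Jb} hold, and the two upper bounds in \eqref{den} are equalities. Thus $\sigma_y$ and $\sigma_\eta$ have finite limits as $\eps^*\to0$. So do $\Delta_G$ and $\Delta_Y$, since in both versions they are sums of products of $\sigma_y$, $\sigma_\eta$ and other quantities with finite limits. The left-hand side of \eqref{Jc} therefore tends to $\sigma_0<\sigma$. $\hfill\Box$

\end{document}
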